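# How Much Can Response-Based Subsampling Improve Gaussian Process Prediction? The Product Exponential Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Large computer experiments can be emulated by averaging kriging predictors over design-based subsamples. The responses are available when the subsamples are drawn, yet the designs ignore them. We determine what this costs, up to a power of $\log\log N$, for subsamples of at most $N$ runs. The model is a Gaussian process on $[0,1]^d$, with $d\ge2$ fixed, product exponential correlation, and known parameters. Without the responses, the integrated mean squared error is at least of order $(\log N)^{2d-2}/N$. If the full design has fill distance at most $N^{-15d}$, subsamples chosen with the responses attain the order $(\log N)^{2d-3}(\log\log N)^7/N$. This is below the error of the $N$-term Karhunen–Loève expansion. If the full sample size is polynomial in $N$, no rule can improve on the order $(\log N)^{2d-3}/N$. For Latin hypercube block subsamples with many blocks, the same lower bound holds with $N$ replaced by the number of blocks, whatever their size. The upper bound is an existence result and does not come with a fast algorithm.

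*Key words and phrases:* Computer experiment; Determinantal sampling; Kriging; Latin hypercube design; Riesz product; Sub-bagging.

## 1. Introduction

Fitting a Gaussian process (GP) emulator to $n$ runs of a computer code takes $O(n^3)$ operations. One remedy is to fit it to small subsamples and average the results. Zhao, Amemiya and Hung (2018) studied parameter estimation from subsamples made of blocks selected by a Latin hypercube design (LHD). He and Hung (2022) used these subsamples for prediction. They analyzed the averaged predictor under increasing-domain asymptotics, and their simulations use the product exponential correlation. They closed by asking what can be gained from better space-filling designs and better block sizes.

Subsampling differs from the design of a new experiment because all $n$ responses are already known. Two questions therefore arise. The first is how accurate the averaged predictor can be under the best design. The second is whether a rule that looks at the responses can beat every design. We study both on a fixed domain.

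For a single design, the first question has a classical answer. A predictor computed from $N$ prespecified runs cannot beat the $N$-term Karhunen–Loève expansion (Micchelli and Wahba (1981)). For processes of Brownian sheet type, this error has order $(\log N)^{2d-2}/N$, and sparse grids attain it; see Ritter (2000). For aggregated predictors, Bachoc et al. (2022) gave examples of inconsistency. Schreurs, Fanuel and Suykens (2020) observed that averaging over determinantal subsamples produces kernel ridge regression.

Less is known about the second question. Target-dependent centers can improve kernel approximation of functions with localized singularities (DeVore and Ron (2010)). They also give improved bounds for functions in the native Hilbert space (Wenzel, Santin and Haasdonk (2023)). A path of our process is equally rough everywhere and lies outside that space. In one dimension, choosing spline knots after seeing a Brownian path does not improve the order of the error (Kon and Plaskota (2005), Creutzig, Müller-Gronbach and Ritter (2007)).

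We show that the answer changes for the product exponential correlation in every fixed dimension $d\ge2$. Suppose the parameters are known, and the full design is sufficiently dense and of size polynomial in $N$. Then the responses reduce the optimal error by a factor between $c\log N/(\log\log N)^7$ and $C\log N$. The predictor is still a plain average of kriging interpolants, and no coefficient is refitted to the remaining data. We know of no earlier result in which response-based subsampling improves the order of the average kriging error.

Section 2 defines the two kinds of subsampling and outlines the construction. Section 3 states and compares the bounds, and Section 4 lists what remains open. All proofs are in the Supplementary Material that follows.

## 2. Design-based and response-based subsampling

### 2.1 The Gaussian process model

Fix $d\ge2$. On $[0,1]^d$, let $Y(x)=x^T\beta+Z(x)$, where $Z$ is a centered GP with

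$$\operatorname{cov}\{Z(x),Z(x')\}=\sigma^2\exp\Big(-\sum_{j=1}^d|x_j-x_j'|/\theta_j\Big).\tag{2.1}$$

The responses $y_n$ are observed on a deterministic set $X_n$ of $n$ inputs. The fill distance of $X_n$ is $\max_{x\in[0,1]^d}\min_{x'\in X_n}|x-x'|$.

For $S\subset X_n$, let $\hat Y_S(x)=E\{Y(x)\mid Y(x'),\,x'\in S\}$. The parameters are known unless stated otherwise. The risk of a predictor is

$$\mathcal R(\hat Y)=E\int_{[0,1]^d}\{Y(x)-\hat Y(x)\}^2\,dx.$$

Positive constants $c$ and $C$ depend only on $d$, $\theta$, and $\sigma$, and may change between occurrences.

### 2.2 Two classes of subsampling predictors

A *subsampling predictor of size $N$* has the form

$$\hat Y=\sum_{S\subset X_n,\ |S|\le N}w_S\hat Y_S,\qquad w_S\ge0,\quad\sum_Sw_S=1.\tag{2.2}$$

The weights may be random, but they do not depend on the prediction point.

**Definition 1** (Design-based predictor). The predictor (2.2) is design-based if its weights are independent of $Y$.

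**Definition 2** (Response-based predictor). It is response-based if its weights are functions of $y_n$ and of independent auxiliary randomness. This class contains the previous one.

To obtain an *LHD block subsample*, cut the cube into $m^d$ equal blocks, select $m$ of them by an $m$-run LHD, and keep all runs in the selected blocks. Both predictive distributions of He and Hung (2022) have as their mean a design-based average over such subsamples, with the parameters estimated on each subsample.

### 2.3 A response-based construction

The construction has three steps, made precise in Appendices C and D.

**Step 1:** *Keep a sparse grid $S_0$. Split the part of the path that it leaves unexplained into a coarse field and an independent fine field $\zeta$.*

**Step 2:** *Approximate the coarse field by a combination of kernels centered at points $x_i$, with coefficients $a_i$. Use positive coefficients only where $\zeta$ is unusually high, and negative ones only where it is unusually low.*

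**Step 3:** *Add to $S_0$ a determinantal subset of the $x_i$. The weight of $x_i$ is $a_i$ divided by the approximation error at $x_i$. Repeat this draw $U$ times, and average the kriging predictors.*

The sign rule in Step 2 makes the weights in Step 3 positive. The expected kriging predictor then reproduces the combination from Step 2.

The intuition for the gain is that the fine field is a sum of contributions from thin boxes of many shapes. About $\log N$ binary digits of an input each control a different family of shapes. Thus $N$ well-placed inputs can match nearly $N\log N$ coefficients of the path.

## 3. Theoretical properties and comparisons

We begin with lower bounds. They hold for every design $X_n$ and any number of subsamples.

**Theorem 1.** *Under (2.1), the following hold for $C\le N\le n$ and $m\ge C$.*

*(i) Every design-based predictor of size $N$ satisfies*
$$\mathcal R(\hat Y)\ge c\,\frac{(\log N)^{2d-2}}{N}.$$

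*(ii) Every response-based predictor of size $N$ satisfies*
$$\mathcal R(\hat Y)\ge c\,\frac{(\log N)^{2d-2}}{N\log(en/N)}.$$

*(iii) Every response-based predictor that uses only LHD block subsamples with $m$ blocks, of any size, satisfies*
$$\mathcal R(\hat Y)\ge c\,\frac{(\log m)^{2d-3}}{m}.$$

*Parts (i) and (ii) also hold if each subsample uses its own estimate of $\theta$ in a fixed compact subset of $(0,\infty)^d$, with the corresponding generalized least squares estimate of $\beta$. The constants then also depend on that subset.*

Part (i) extends the classical bound to averages and serves as the benchmark. Part (iii) limits what optimized LHDs and block sizes can achieve. Its bound does not decrease when runs are added to the blocks, even if the LHDs and their weights are tuned to the responses.

Part (ii) leaves room for a logarithmic gain. The main result shows that almost all of this gain can be realized.

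**Theorem 2.** *Assume (2.1) with known parameters. Let $N\ge C$, let $X_n$ have fill distance at most $N^{-15d}$, and let $U\ge(\log N)^{d+2}$ be an integer. There are subsamples $S_1,\dots,S_U$, determined by $y_n$, such that $|S_1\cup\dots\cup S_U|\le N$ and*

$$\mathcal R\Big(\frac1U\sum_{u=1}^U\hat Y_{S_u}\Big)\le C\,\frac{(\log N)^{2d-3}(\log\log N)^7}{N}.$$

Once the subsamples are selected, this predictor needs only $N$ runs in total. Its error is nevertheless of smaller order than that of the $N$-term Karhunen–Loève expansion. This is possible because the selection carries information about the discarded responses.

Let $\mathcal R_{\rm des}$ and $\mathcal R_{\rm res}$ be the infima of the risk over design-based and response-based predictors of size $N$.

**Corollary 1.** *Under the assumptions of Theorem 2, $\mathcal R_{\rm des}\asymp(\log N)^{2d-2}/N$. If also $n\le N^A$, then*

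$$c\,\frac{\log N}{(\log\log N)^7}\le\frac{\mathcal R_{\rm des}}{\mathcal R_{\rm res}}\le CA\log N.$$

A regular grid satisfies both conditions on $X_n$, with $A$ depending only on $d$. The exponents $15d$ and $7$ have not been optimized.

## 4. Conclusion

For the product exponential correlation and the designs of Corollary 1, the responses are worth a factor $(\log N)^{1+o(1)}$ in prediction risk. No choice of design-based subsamples recovers this factor.

Several questions remain. First, the bounds differ by a power of $\log\log N$, and we do not know whether $U=1$ suffices. Second, Theorem 2 assumes known parameters and a very dense design, and its selection rule uses the full data. It shows that the gain exists, but it does not give a cheap way to find the subsamples. Third, we have not treated other correlation functions or predictive variances.

## Supplementary Material

### Appendix A. Notation and tools

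**Reduction.** Put $\kappa_j=(e^{2/\theta_j}-1)^{-1}$, and replace $x_j$ by $\kappa_j(e^{2x_j/\theta_j}-1)$. Subtract the trend and divide by a smooth positive function. The covariance becomes

$$k(x,y)=\prod_{j=1}^d\{\kappa_j+\min(x_j,y_j)\}.$$

These operations commute with kriging. They change risks, fill distances, and block side lengths by bounded factors. We therefore take $Y=Z$ with covariance $k$.

Let $H$ be the reproducing kernel Hilbert space of $k$, and $K$ its integral operator. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ or $\ell^2$. Let $P_Sf$ be the kriging interpolant of $f$ on $S$. On $H$, $P_S$ is an orthogonal projection, and $P_SZ$ is a standard Gaussian vector in its range.

**Two bases.** In one dimension, the *tents* of level $0$ are $\sqrt{\kappa_j}$ and $x$. For $l\ge1$ and each dyadic interval $I$ of length $2^{1-l}$, the tent $\varphi_I\ge0$ of level $l$ is the primitive of the normalized Haar function on $I$.

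The *wavelets* of level $0$ are $1$ and $\sqrt3(2x-1)$. The two wavelets of level $l$ on $I$ form an orthonormal basis of the functions on $I$ that are affine on each half and orthogonal to affine functions (Alpert (1993)). We take one of them, $\psi_I$, to be a positive multiple of $\varphi_I$ minus its mean on $I$. At jumps we use right limits.

Tensor products give an orthonormal basis $\{\varphi_\alpha\}$ of $H$ and an orthonormal basis $\{\psi_\lambda\}$ of $L^2$. We have $Z=\sum_\alpha\xi_\alpha\varphi_\alpha$, with independent standard normal $\xi_\alpha$.

Each index has a level vector $\ell$ and a supporting dyadic box of volume $\asymp2^{-|\ell|}$, where $|\ell|=\sum_j\ell_j$. We call $|\ell|$ its *layer*, written $|\alpha|$ or $|\lambda|$. Layer $q\ge1$ has $O(q^{d-1})$ level vectors, of which $O(q^{d-2})$ have a given $\ell_1$. For each level vector, at most $2^d$ functions of each basis are nonzero at a point. Moreover,

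$$0\le\varphi_\alpha\le C2^{-|\alpha|/2},\qquad|\psi_\lambda|\le C2^{|\lambda|/2},\qquad|K\psi_\lambda|\le C2^{-3|\lambda|/2},\tag{A.1}$$

and $K\psi_\lambda$ vanishes outside the box of $\lambda$. The claims about $K\psi_\lambda$ hold because $y\mapsto\min(x,y)$ is Lipschitz, and is affine on $I$ when $x\notin I$.

Call $\alpha$ *interior* if all its levels are positive. The corresponding product $\psi_\alpha$ of the $\psi_I$ satisfies $\langle\varphi_\alpha,\psi_\alpha\rangle\asymp2^{-|\alpha|}$.

Consider the block of the matrix $(\langle\varphi_\alpha,\psi_\lambda\rangle)$ with tent level $\ell$ and wavelet level $\ell'$. It vanishes unless $\ell'\le\ell$ coordinatewise. In that case its entries are $O(2^{-3|\ell|/2+|\ell'|/2})$. Each tent meets $O(1)$ wavelets, and each wavelet meets $O(2^{|\ell|-|\ell'|})$ tents. The block therefore has norm $O(2^{-|\ell|})$. Young's inequality for sequences gives

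$$\sum_\lambda4^{|\lambda|}\langle f,\psi_\lambda\rangle^2\le C\|f\|_H^2.\tag{A.2}$$

**Cited results.** A random vector $X$ is *$\tau$-sub-Gaussian* if $Ee^{\langle w,X\rangle}\le e^{\tau^2\|w\|^2/2}$ for all $w$. Such a vector is centered.

**(T1)** Given vectors $v_1,\dots,v_p$ of norm at most one and $z\in[-1,1]^p$, there are random signs $\epsilon_i$ such that $\sum_i(\epsilon_i-z_i)v_i$ is $\sqrt{40}$-sub-Gaussian (Bansal et al. (2019)).

**(T2)** Let $X\in\mathbb R^p$ be $\tau$-sub-Gaussian and $g$ be standard Gaussian. If $\Phi:\mathbb R^p\to\mathbb R$ is convex and positively homogeneous, then $E\Phi(X)\le C\tau E\Phi(g)$, with $C$ universal (Talagrand (1987); Vershynin (2018), Section 8.6).

**(T3)** Suppose a function of independent variables changes by at most $c_i$ when the $i$th variable changes. Then it falls more than $t$ below its mean with probability at most $\exp(-2t^2/\sum_ic_i^2)$ (McDiarmid (1989)).

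**(T4)** Suppose a continuous functional $\Delta$ of the path satisfies $|\Delta(f+h)-\Delta(f)|\le a\|h\|_H$ for $h\in H$. Then $\Delta(Z)$ exceeds its median by $at$ with probability at most $e^{-t^2/2}$ (Borell (1975)).

We also use the elementary fact that the expected maximum of $M$ chi-squared variables, each with at most $p$ degrees of freedom, is at most $C(p+\log M)$.

### Appendix B. Proof of Theorem 1

Let $\Pi$ be the $L^2$ projection onto the wavelets of a large layer $q$, and put $p_q=q^{d-1}2^q$. By (A.2), and by summing over interior indices,

$$\|\Pi f\|^2\le C4^{-q}\|f\|_H^2,\qquad E\|\Pi Z\|^2\ge cp_q4^{-q}.$$

Set $B=N$, $N\log(en/N)$, or $m\log m$ in parts (i), (ii), and (iii), respectively. Take the least $q$ with $p_q\ge C_0B$. We will show that

$$E\|\Pi\hat Y\|^2\le CB4^{-q},\tag{B.1}$$

with $C$ independent of $C_0$. For large $C_0$, the triangle inequality then gives

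$$\mathcal R(\hat Y)\ge E\|\Pi Z-\Pi\hat Y\|^2\ge cp_q4^{-q}=c\,q^{2d-2}/p_q\ge c(\log B)^{2d-2}/B.$$

This implies all three bounds.

By convexity, $\|\Pi\hat Y\|^2\le C4^{-q}\sum_Sw_S\|P_SZ\|_H^2$. In (i), the weights are independent of $Z$, so the sum has expectation at most $N$. In (ii), bound the sum by the maximum over at most $(en/N)^N$ subsets. This proves (B.1) in both cases.

For (iii), note that $2^q\le C_1m$, where $C_1$ depends on $C_0$. Each function in $K(\operatorname{range}\Pi)$ is a polynomial of coordinate degree at most three on every dyadic cube of side $2^{-q}$. A block meets a bounded number of these cubes. The restrictions of these functions to $m$ blocks therefore span at most $C_2m$ dimensions, and $C_2m\le B$ for large $m$.

Hence $P_SK\Pi$ and its adjoint $\Pi P_S:H\to L^2$ have rank at most $B$. The latter has norm at most $C2^{-q}$. Thus $\|\Pi P_SZ\|^2$ is at most $C4^{-q}$ times a chi-squared variable with at most $B$ degrees of freedom. There are at most $m^{dm}$ block subsamples, so (B.1) follows.

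Finally, suppose the parameters are estimated. The predictor from $S$ is a trend plus a function $f_S$. This function has minimal native norm, at the estimated $\theta$, among those that match the data on $S$ up to a trend. One such function is $P_SZ$. In the original coordinates, the one-dimensional squared native norm for $\sigma=1$ is

$$\tfrac12\{f(0)^2+f(1)^2\}+\tfrac12\int_0^1(\theta f'^2+f^2/\theta).$$

These norms and their tensor products are uniformly equivalent over a compact set of $\theta$. Hence $\|f_S\|_H\le C\|P_SZ\|_H$. Replace the range of $\Pi$ by its subspace orthogonal to all trends. This lowers $E\|\Pi Z\|^2$ by at most $Cd4^{-q}$, and the proofs of (i) and (ii) apply as before. ∎

### Appendix C. Four lemmas

Throughout, $L$ is a sufficiently large integer, and

$$s=\lceil3d\log_2L\rceil,\qquad J=4L,\qquad L_0=L-\lceil\log_2L\rceil,$$

$$D=L^{d-2}2^L,\qquad T=L^{d-1}2^{-L},\qquad\tau_0=2^Ls^{-3},\qquad\delta=L^d2^{-L-s/2}.$$

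Let $\Omega$ be the set of centers of the dyadic cubes of side $2^{-J}$. Write $\bar x$ for the center of the cube containing $x$.

The one-dimensional nodes are $0$ and $1$ at level $0$, and the midpoints of the intervals $I$ at higher levels. The sparse grid $S_0$ consists of the product nodes of layer at most $L_0$. It is disjoint from $\Omega$, and $|S_0|\le CD$. Tents of higher layers vanish on $S_0$. By a dimension count, $P_{S_0}$ truncates the tent expansion at layer $L_0$.

The conditional covariance given $S_0$ is thus $k_0=\sum_{|\alpha|>L_0}\varphi_\alpha\otimes\varphi_\alpha\ge0$. For a signed measure or density $\rho$, write $K_0\rho=\int k_0(\cdot,y)\,d\rho(y)$. Then

$$\|K_0\rho\|_H^2=\sum_{|\alpha|>L_0}\rho(\varphi_\alpha)^2=\iint k_0\,d\rho\,d\rho.$$

By (A.1),

$$\sup k_0\le CL^d2^{-L},\qquad\Lambda:=\sup_x\int k_0(x,y)\,dy\le CL^{d+1}4^{-L}.\tag{C.1}$$

The $L^2$ operator norm of $K_0$ is at most $\Lambda$. Hence, for $f\in L^2$ and $h\in H_0:=\{h\in H:h|_{S_0}=0\}$,

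$$\|K_0f\|_H^2\le\Lambda\|f\|^2,\qquad\|h\|^2\le\Lambda\|h\|_H^2.\tag{C.2}$$

For $|\lambda|>L$, we have $K_0\psi_\lambda=K\psi_\lambda$.

Define

$$\|b\|_*=\|b\|+L^{-1/2}\max_\Omega|b|,\qquad\omega_\lambda=2^{-\frac34(|\lambda|-L)_+}.$$

Since $\log|\Omega|\le CL$, a field that is $a$-sub-Gaussian at every point has $E\|b\|_*\le Ca$. By (A.1), $\sum_{|\lambda|>L}\omega_\lambda^{-2}\{K\psi_\lambda(x)\}^2\le C4^{-L}T$. Therefore, if $(\omega_\lambda c_\lambda)_\lambda$ is $\tau$-sub-Gaussian, then

$$E\Big\|\sum_{|\lambda|>L}c_\lambda K\psi_\lambda\Big\|_*\le C\tau2^{-L}T^{1/2}.\tag{C.3}$$

#### C.1 Kernel expansions as averages of interpolants

The first lemma rests on a determinantal identity of Mutný, Dereziński and Krause (2020) and Fanuel, Schreurs and Suykens (2021). We apply it with weights that depend on the function.

**Lemma 1.** *Let $f=f_0+K_0\mu+r$. Here $f_0$ is in the range of $P_{S_0}$, $\mu=\sum_ia_i\delta_{x_i}$ is carried by distinct points of $\Omega$, and $r$ vanishes on $S_0$. Suppose $a_ir(x_i)>0$ for every $i$. Then there is a random set $S$, with $S_0\subset S\subset S_0\cup\operatorname{supp}\mu$, such that $E_SP_Sf=f-r$.*

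*Proof.* Let $\Sigma=(k_0(x_i,x_j))$ and $Q=\operatorname{diag}\{a_i/r(x_i)\}$. Both are positive definite. Draw a set of indices $B$ with probability proportional to $\det\Sigma_B\det Q_B$, and put $S=S_0\cup\{x_i:i\in B\}$.

Differentiate the identity $\det(I+Q\Sigma)=\sum_B\det\Sigma_B\det Q_B$ with respect to $\Sigma$. This gives $E\Sigma_B^{-1}=(\Sigma+Q^{-1})^{-1}$, where $\Sigma_B^{-1}$ is padded with zeros. The vector of values of $f-f_0$ at the $x_i$ is $(\Sigma+Q^{-1})a$. Hence

$$E_SP_Sf=f_0+(k_0(\cdot,x_i))_i^T\,E\Sigma_B^{-1}\,(\Sigma+Q^{-1})a=f_0+K_0\mu.\qquad∎$$

#### C.2 Splitting the path

**Lemma 2.** *On an enlarged probability space, $Z=P_{S_0}Z+K_0u+b^\circ+\zeta$, with the following properties.*

*(a) The term $u$ is a centered Gaussian linear functional on $L^2$ with $\operatorname{var}u(f)\le\tau_0^2\|f\|^2$, and $K_0u(x)=u(k_0(x,\cdot))$.*

*(b) We have $\zeta=\zeta^\circ+\sum_{|\alpha|=L+1}\xi_\alpha\varphi_\alpha$, where $\zeta^\circ$ is centered Gaussian. The three objects $u$, $\zeta^\circ$, and $(\xi_\alpha)_{|\alpha|=L+1}$ are independent. Also, $\operatorname{var}\zeta(x)\le V:=Cs^3T$.*

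*(c) Both $b^\circ$ and $\zeta$ vanish on $S_0$, and $E\|b^\circ\|_*\le Cs^{-3}T^{1/2}$.*

*Proof.* Let $Z^\circ$ be the sum of $\xi_\alpha\varphi_\alpha$ over $|\alpha|>L_0$ with $|\alpha|\ne L+1$. Denote its covariance by $k^\circ$ and its covariance operator by $K^\circ$. For an independent white noise $W$, set

$$u=(K^\circ+\tau_0^{-2})^{-1}(Z^\circ+\tau_0^{-1}W).$$

Its covariance operator is $(K^\circ+\tau_0^{-2})^{-1}$, which gives (a).

The conditional mean of $Z^\circ(x)$ given $Z^\circ+\tau_0^{-1}W$ is $u(k^\circ(x,\cdot))$. Let $\zeta^\circ(x)$ be the residual. This gives the independence in (b). For every $w\in L^2$,

$$\operatorname{var}\zeta^\circ(x)\le\operatorname{var}\{Z^\circ(x)-\langle w,Z^\circ\rangle\}+\tau_0^{-2}\|w\|^2\le\operatorname{var}\{Z(x)-\langle w,Z\rangle\}+\tau_0^{-2}\|w\|^2.$$

Take $w=\sum_{|\lambda|\le q}\psi_\lambda(x)\psi_\lambda$ with $2^q\asymp\tau_0$. The first term on the right is the squared norm on $H$ of the functional $f\mapsto\sum_{|\lambda|>q}\langle f,\psi_\lambda\rangle\psi_\lambda(x)$. By (A.2), it is at most $C\sum_{|\lambda|>q}4^{-|\lambda|}\psi_\lambda(x)^2$. Both terms are then at most $CL^{d-1}/\tau_0=Cs^3T$. Layer $L+1$ adds at most $CT$ to the variance, proving (b).

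Finally, $b^\circ(x)=-u(\sum_{|\alpha|=L+1}\varphi_\alpha(x)\varphi_\alpha)$. Its variance is at most

$$C\tau_0^24^{-L}\sum_{|\ell|=|\ell'|=L+1}2^{-|\ell\vee\ell'|}\le Cs^{-6}T.$$

Both $b^\circ$ and $\zeta$ are built from tents of layers above $L_0$, so (c) follows. ∎

#### C.3 Measures of small mass with the correct signs

For a small constant $c_1>0$, put

$$\eta=c_1s^{-2}(LT)^{1/2},\qquad A_\pm=\{x\in\Omega:\pm\zeta(x)\ge\eta\}.$$

Write $x=(x_1,x')$. A nonnegative measure $\nu$ on $\Omega$ is *spread* if

$$\nu(I'\times\{x'\})\le2^{-s/2}\nu(I\times\{x'\})\tag{C.4}$$

for all $x'$ and all dyadic $I'\subset I$ with $|I'|=2^{-s}|I|\ge2^{-J}$. A signed measure $\mu=\nu_+-\nu_-$ is *admissible* if $\nu_\pm$ are spread and carried by $A_\pm$. Admissible measures form a convex cone.

For $g=(g_\lambda)_{|\lambda|\le L}$, consider representations

$$K_0\sum_{|\lambda|\le L}g_\lambda\psi_\lambda=K_0\mu+b+h,\qquad\mu\text{ admissible},\quad b,h\in H_0.\tag{C.5}$$

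The *cost* of a representation is

$$\frac{\|\mu\|_{TV}}{s^2D^{1/2}}+\frac{\|b\|_*}{2^{-L}T^{1/2}}+\frac{\|h\|_H}{s^2D^{1/2}\delta}.$$

Let $\Phi(g)$ be the infimum of the cost. It is finite, convex, and positively homogeneous. It depends on $\zeta$ only through $A_\pm$.

**Lemma 3.** *If $g$ is standard Gaussian and independent of the variables in Lemma 2, then $E\Phi(g)\le C$.*

The proof uses Riesz products. These go back to Halász (1981) in discrepancy theory and to Temlyakov's (1995) proof of the small ball inequality of Talagrand (1994). Bilyk, Neumayer and Ullrich (2026) proved a probabilistic small ball inequality in all dimensions. Lemma 3 shares the idea of working with Gaussian coefficients in place of arbitrary ones. It also requires the support and spread conditions, so we prove it directly.

*Proof.* Call a random measure or density $\rho$ *negligible* if $E\|K_0\rho\|_H\le C\delta$.

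*(1) The products.* Fix a residue $a$ modulo $4s$, and put $\gamma=s^{-1}D^{-1/2}$. For $0\le j\le L+1$, define

$$G_j=\gamma\sum_{L-s<|\lambda|\le L,\ \ell_1=j}g_\lambda\psi_\lambda\quad\text{if }j\equiv a,$$

$$G_j=\gamma\sum_{\alpha\text{ interior},\ |\alpha|=L+1,\ \ell_1=j}\xi_\alpha\psi_\alpha\quad\text{if }j\equiv a+2s.$$

Only these $j$ are used, and they are spaced $2s$ apart. The fields $G_j$ are independent, with $\operatorname{var}G_j(x)\le C\gamma^2D=Cs^{-2}$.

Define $F_j$ on each segment $I\times\{x'\}$, where $I$ is a supporting interval of level $j$. If $\sup|G_j|>1/2$ on the segment, put $F_j=0$ there. Otherwise, let $F_j$ be the average of $G_j$ over each dyadic subinterval of length $2^{-j-s}$.

Then $|F_j|\le1/2$, and $EF_j(x)=0$ by symmetry. For $j\ge1$, $F_j$ integrates to zero on each segment. The value $F_j(x)$ depends only on coefficients whose boxes contain $x$. On a segment, $G_j$ has at most two affine pieces, so the truncation has probability at most $Ce^{-cs^2}$. Without truncation, $|F_j-G_j|\le2^{-s}$. Hence

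$$E\{F_j(x)-G_j(x)\}^2\le C4^{-s}.\tag{C.6}$$

By (C.2), $\sum_j(F_j-G_j)$ is negligible. Define

$$p_\pm=\prod_j(1\pm F_j)=1\pm\sum_jF_j+R_\pm.$$

Each $F_j$ with $j\ge1$ has mean zero on segments where all coarser factors are constant. On $I\times\{x'\}$ with $|I|=2^{-i}$, the factors with $j>i$ therefore integrate out. In particular, $p_\pm\ge0$ have mass at most $3/2$. The factors with $j\le i-s$ are constant on this segment, and at most one $j$ lies in $(i-s,i+s]$. Thus

$$\int_{I'}p_\pm\,dx_1\le3\cdot2^{-s}\int_Ip_\pm\,dx_1\qquad\text{for dyadic }I'\subset I,\ |I'|=2^{-s}|I|.\tag{C.7}$$

*(2) The remainders are negligible.* By independence,

$$ER_\pm(x)R_\pm(y)=\sum_{|B|\ge2}\prod_{j\in B}EF_j(x)F_j(y).$$

There are $2^{t-1}$ index sets $B$ with minimum $j$ and maximum $j+2st$. Each term has absolute value at most one. It vanishes unless $x$ and $y$ share a box of $G_j$, and $x_1$ and $y_1$ share a supporting interval of level $j+2st$. For fixed $x$, such $y$ have measure at most $CL^{d-1}2^{-(L-s)-2st}$.

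Summing over $j$ and $t\ge1$ gives $\int|ER_\pm(x)R_\pm(y)|\,dy\le CL^d2^{-L-s}$. By (C.1),

$$E\|K_0R_\pm\|_H^2\le C\delta^2.\tag{C.8}$$

*(3) Almost all mass has the correct sign.* Put $\Gamma(x)=\sum_j\operatorname{cov}\{G_j(x),\zeta(\bar x)\}$. Up to an error $O(\gamma L^{d-1}2^{L-J})$,

$$\Gamma(x)=\gamma\sum_\ell\prod_{i=1}^d\chi(2^{\ell_i-1}x_i).$$

The sum is over positive level vectors with $|\ell|=L+1$ and $\ell_1\equiv a+2s$. The function $\chi$ is the periodic extension of $\psi_{[0,1]}\varphi_{[0,1]}$. It is Lipschitz and has positive mean.

For uniform $x$, the sum has mean at least $cL^{d-1}/s$. Changing the $t$th binary digit of $x_i$ leaves the terms with $\ell_i>t$ unchanged, and changes each other term by $O(2^{\ell_i-t})$. The total change is at most $CL^{d-2}\min(1,2^{L-t})$. Note that $\gamma L^{d-1}/s=s^{-2}(LT)^{1/2}$. By (T3), for small $c_1$, we have $\Gamma(x)\ge2\eta$ outside a set of measure $e^{-cL/s^2}$.

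Fix $x$ with $\Gamma(x)\ge2\eta$, and put $z=\eta/V$. Let $\tilde E$ denote expectation under the density proportional to $e^{-z\zeta(\bar x)}$. The fields $G_j$ remain independent, and $\sum_j\tilde EG_j(x)=-z\Gamma(x)$.

The likelihood ratio for the coefficients of one $G_j$ has second moment at most $\exp(Cz^2T/L)\le C$. By (C.6) and the Cauchy–Schwarz inequality, $|\tilde E(F_j-G_j)(x)|\le C2^{-s}$. Hence

$$E\big[p_+(x)1\{\zeta(\bar x)<\eta\}\big]\le e^{z\eta+z^2V/2}\prod_j\{1+\tilde EF_j(x)\}\le Ce^{-\eta^2/(2V)}\le Ce^{-cL/s^7}.$$

For the exceptional $x$, use $Ep_+(x)=1$. The case of $p_-$ is symmetric. For large $L$, we obtain

$$E\int p_\pm(x)1\{\bar x\notin A_\pm\}\,dx\le2^{-s}.\tag{C.9}$$

*(4) Pruning.* Move the mass of $p_\pm$ in each cube to its center, and delete the points outside $A_\pm$. Next, process the dyadic segments $I\times\{x'\}$ in order of increasing length, from $2^{1-J}$ to $1$. Delete a segment entirely if it retains less than a fraction $1/J$ of its original mass. Call the result $\nu_\pm$.

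Each of the $J$ passes multiplies the deleted mass by at most $(1-1/J)^{-1}$. By (C.9), the expected deleted mass is at most $4\cdot2^{-s}$. Every surviving segment retains at least a fraction $1/J$ of its mass. Since $3J2^{-s}\le2^{-s/2}$, (C.7) shows that $\nu_\pm$ are spread.

Let $p'_\pm$ be the restriction of $p_\pm$ to the deleted cubes, and put $m_\alpha=\langle p'_\pm,\varphi_\alpha\rangle$. Since $1+\sum_j|F_j|\le L$,

$$0\le m_\alpha\le L\int\varphi_\alpha+|\langle R_\pm,\varphi_\alpha\rangle|,\qquad\text{so}\qquad m_\alpha^2\le2Lm_\alpha\int\varphi_\alpha+\langle R_\pm,\varphi_\alpha\rangle^2.$$

Summing over $|\alpha|>L_0$ gives

$$\|K_0p'_\pm\|_H^2\le2L\Lambda\int p'_\pm+\|K_0R_\pm\|_H^2.$$

By (C.1) and (C.8), $p'_\pm$ are negligible. Moving mass to the centers is also negligible, because $\|k_0(x,\cdot)-k_0(\bar x,\cdot)\|_H\le C2^{-J/2}$. Altogether, $\nu_+-\nu_--2\sum_jG_j$ is negligible.

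*(5) Assembly.* Let $\mu$ be the sum of $(\nu_+-\nu_-)/(2\gamma)$ over the $4s$ residues. It is admissible, with $\|\mu\|_{TV}\le6s^2D^{1/2}$. Take $b=-\sum\xi_\alpha K\psi_\alpha$, summed over interior $\alpha$ in layer $L+1$. By (C.3), $E\|b\|_*\le C2^{-L}T^{1/2}$.

Define $h$ by (C.5). It consists of the negligible terms, scaled by $1/(2\gamma)$, and of $K_0\sum_{|\lambda|\le L-s}g_\lambda\psi_\lambda$. By (C.2), the latter has expected $H$-norm at most $C(\Lambda LD2^{-s})^{1/2}\le CD^{1/2}\delta$. Thus $E\|h\|_H\le Cs^2D^{1/2}\delta$, and the expected cost is bounded. ∎

#### C.4 Rounding a spread measure

Bansal and Jiang (2025) used repeated sub-Gaussian balancing to construct point sets. Here we balance one binary digit at a time. This lets the error depend on $D$, although there are about $LD$ wavelets of layer at most $L$.

**Lemma 4.** *Let $\nu$ be spread with mass $M$, and let $N_1\ge1$. There is a random nonnegative measure $\hat\nu$, carried by $\operatorname{supp}\nu$, with at most $N_1$ atoms in expectation, such that $(\omega_\lambda(\nu-\hat\nu)(\psi_\lambda))_\lambda$ is $(CsD^{1/2}M/N_1)$-sub-Gaussian.*

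*Proof.* Put $\Psi(x)=(\omega_\lambda\psi_\lambda(x))_\lambda$. For $0\le j\le L+s$, let *sector $j$* consist of the coordinates with $\ell_1=j$ and $|\lambda|\le L+s$. By (A.1), each sector of $\Psi(x)$ has squared norm at most $CD$. The coordinates outside all sectors contribute at most $CLD2^{-s/2}$.

A segment $v=I\times\{x'\}$ has *depth* $i$ if $|I|=2^{-i}$. If it has positive mass, let $\bar\Psi(v)$ be the $\nu$-average of $\Psi$ over it. Two estimates hold.

- If $j\ge i+s+1$, distinct subsegments of depth $i+s$ use disjoint coordinates of sector $j$. By (C.4), their squared relative masses sum to at most $2^{-s/2}$. Thus sector $j$ of $\bar\Psi(v)$ has squared norm at most $CD2^{-s/2}$.
- If $j\le i-s$, the wavelets of sector $j$ are affine along $v$. This sector of $\Psi$ varies over $v$ by at most $CD4^{-s}$ in squared norm.

Let $\Pi_i$ project onto the sectors with $|j-i|\le s+1$. When both halves of $v$ have positive mass, let $\Delta_v$ be the difference of their averages. Since $2^{s/2}\ge L^2$, the estimates give

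$$\|\Pi_i\Delta_v\|^2+L\|(I-\Pi_i)\Delta_v\|^2\le CsD.\tag{C.10}$$

They also give $\|\bar\Psi(v)\|^2\le CsD$ at depth zero.

Assign $N_1\nu(v)/M$ particles to each segment of depth zero. Round the nonzero fractional parts by (T1), applied to the vectors $\bar\Psi(v)$. The resulting error in the sum of $\bar\Psi$ over particles is $C(sD)^{1/2}$-sub-Gaussian.

For $i=0,\dots,J-1$, move each particle to one half of its current segment. If only one half has positive mass, use that half. For the other particles, apply (T1) jointly to the vectors $\Pi_i\Delta_v+L^{1/2}(I-\Pi_i)\Delta_v$. Each starting value is the difference of the relative masses of the two halves. By (C.10), the increment $X_i$ of the sum of $\bar\Psi$ satisfies

$$E(e^{\langle w,X_i\rangle}\mid\text{past})\le\exp\{CsD(\|\Pi_iw\|^2+\|w\|^2/L)\}.$$

We have $\sum_i\|\Pi_iw\|^2\le(2s+3)\|w\|^2$ and $J=4L$. The total error is therefore $CsD^{1/2}$-sub-Gaussian.

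At depth $J$, each particle occupies a point of $\operatorname{supp}\nu$. Give it mass $M/N_1$. One coordinate of $\Psi$ is the constant one and the error is centered, so the expected number of particles is $N_1$. ∎

### Appendix D. Proofs of Theorem 2 and Corollary 1

**Iteration.** By Lemma 3, with probability at least $0.9$, the field $\zeta$ satisfies $E\{\Phi(g)\mid\zeta\}\le C$. Condition on such a $\zeta$. This does not change the law of $u$.

Start from $\rho_0=u$. Suppose that, given the past, $(\omega_\lambda\rho_t(\psi_\lambda))_\lambda$ is $\tau_t$-sub-Gaussian. This holds for $t=0$. Put $g_t=(\rho_t(\psi_\lambda))_{|\lambda|\le L}$. Choose a representation $(\mu_t,b_t,h_t)$ of $g_t$ in (C.5) with cost $M_t\le\Phi(g_t)+\tau_t$. By (T2),

$$E(M_t\mid\text{past})\le C\tau_t.$$

Round the positive and negative parts of $\mu_t$ independently by Lemma 4. Call the result $\hat\mu_t$, and put $\rho_{t+1}=\mu_t-\hat\mu_t$. Given everything before this rounding, the induction hypothesis holds with

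$$\tau_{t+1}=Cs^3DM_t/N_1.$$

Take $N_1$ to be a sufficiently large constant multiple of $s^3D$. Then $E\tau_t\le2^{-t}\tau_0$.

Expanding $k_0(x,\cdot)$ in wavelets gives

$$K_0\rho_t=K_0\hat\mu_t+K_0\rho_{t+1}+b_t+h_t+b'_t,\qquad b'_t=\sum_{|\lambda|>L}\rho_t(\psi_\lambda)K\psi_\lambda.$$

The expansion of $k_0$ converges uniformly by (A.1), so it also applies to measures. Sum over $t<s$, and expand $K_0\rho_s$ in the same way. We obtain $K_0u=K_0\hat\mu+b+h$, where

$$\hat\mu=\sum_{t<s}\hat\mu_t,\qquad b=\sum_{t<s}b_t+\sum_{t\le s}b'_t,\qquad h=\sum_{t<s}h_t+K_0\sum_{|\lambda|\le L}\rho_s(\psi_\lambda)\psi_\lambda.$$

By (C.2), the last term has expected $H$-norm at most $C(\Lambda LD)^{1/2}2^{-s}\tau_0$. The definition of the cost and (C.3) now give

$$E\|b\|_*\le Cs^{-3}T^{1/2},\qquad E\|h\|_H\le CD^{1/2}L^d2^{-s/2},\qquad E|\operatorname{supp}\hat\mu|\le Cs^4D.$$

Since $2^s\ge L^{3d}$, the second bound implies $\Lambda^{1/2}E\|h\|_H\le CT^{1/2}$.

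**Passing to an average of interpolants.** Put $r=\zeta+b+b^\circ$. It vanishes on $S_0$, and

$$Z-h=P_{S_0}Z+K_0\hat\mu+r.$$

By Markov's inequality and Lemma 2, the following hold together with unconditional probability greater than $1/2$:

$$\|r\|^2\le Cs^3T,\qquad\Lambda\|h\|_H^2\le CT,\qquad|S_0\cup\operatorname{supp}\hat\mu|\le C_3s^4D,$$

$$\max_\Omega|b+b^\circ|\le Cs^{-3}(LT)^{1/2}<\eta.$$

The positive atoms of $\hat\mu$ lie in $A_+$, and its negative atoms lie in $A_-$. The last inequality therefore gives the sign condition of Lemma 1. Applying that lemma to $Z-h$ yields

$$Z-E_SP_SZ=r+E_S(h-P_Sh).$$

Each $h-P_Sh$ lies in $H_0$ and has $H$-norm at most $\|h\|_H$. By (C.2),

$$\|Z-E_SP_SZ\|^2\le Cs^3T.\tag{D.1}$$

**From probability to expectation.** Given $N$, take the largest $L$ with $C_3s^4D\le N$. Then $N\asymp s^4D$, $L\asymp\log N$, and

$$s^3T=s^3L^{2d-3}/D\le C(\log N)^{2d-3}(\log\log N)^7/N.\tag{D.2}$$

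Let $\mathcal S$ consist of the sets $S^*$ with $S_0\subset S^*\subset S_0\cup\Omega$ and $|S^*|\le N$. Define

$$\Delta(f)=\min_{S^*\in\mathcal S}\operatorname{dist}_{L^2}\big(f,\operatorname{conv}\{P_Sf:S_0\subset S\subset S^*\}\big).$$

By (D.1), the median of $\Delta(Z)^2$ is at most $Cs^3T$. By (C.2), $\Delta$ satisfies the hypothesis of (T4) with $a=\Lambda^{1/2}$. Since $\Lambda\le T$, we obtain $E\Delta(Z)^2\le Cs^3T$.

**Finitely many subsamples.** Draw $U$ sets independently from the weights that attain $\Delta(Z)$, as in Maurey's sampling argument. Their union has at most $N$ points. For some realization, the squared error of their average is at most

$$\Delta(Z)^2+U^{-1}\max_{S\in\mathcal S}\|P_SZ-P_{S_0}Z\|^2\le\Delta(Z)^2+U^{-1}\Lambda\max_{S\in\mathcal S}\|P_SZ\|_H^2.$$

The last maximum has expectation at most $CNL$. Also,

$$\Lambda NL/U\le Cs^4L^{d+1}T/U\le CT.$$

The best such average therefore has expected squared error at most $Cs^3T$.

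**Moving to the available inputs.** The set $S_0\cup\Omega$ lies in the grid of mesh $2^{-J-1}$. In one dimension, the precision matrix on this grid is tridiagonal, with entries $O(2^J)$. Hence every covariance matrix used above has smallest eigenvalue at least $c2^{-dJ}\ge cN^{-4d}$.

Move each point to its nearest neighbor in $X_n$, a distance of at most $\epsilon=CN^{-15d}$. Distinct points remain distinct, and covariances change by $O(\epsilon)$. Responses change by at most $\Xi\epsilon^{1/3}$, where $\Xi$ is the Hölder norm of $Z$ of exponent $1/3$, including the supremum norm. We have $E\Xi^2<\infty$.

By the kriging formula and the resolvent identity, each predictor changes uniformly by at most

$$C\Xi\,(N^{8d+2}\epsilon+N^{4d+1}\epsilon^{1/3})\le C\Xi/N.$$

Thus there are $U$ subsamples of $X_n$, with union of size at most $N$, whose average $\tilde Y$ satisfies $E\|Z-\tilde Y\|^2\le Cs^3T$. So far, their choice may depend on the whole path.

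**Using only the responses.** Consider all $U$-tuples of subsamples with union of size at most $N$. Choose the one whose average $\hat Y$ is closest to $P_{X_n}Z$, breaking ties in a fixed order. This choice depends only on $y_n$, and

$$\|Z-\hat Y\|\le2\|Z-P_{X_n}Z\|+\|Z-\tilde Y\|.$$

Comparison with the nearest neighbor predictor gives $E\|Z-P_{X_n}Z\|^2\le C\epsilon$. Theorem 2 now follows from (D.2). ∎

**Proof of Corollary 1.** Take the largest sparse grid with at most $N$ points. Its top layer $q$ satisfies $q^{d-1}2^q\asymp N$, and its risk is

$$\sum_{|\alpha|>q}\|\varphi_\alpha\|^2\le Cq^{d-1}2^{-q}\le C(\log N)^{2d-2}/N.$$

Moving it into $X_n$ as above preserves this bound. Together with Theorem 1(i), this determines the order of $\mathcal R_{\rm des}$. The two bounds on the ratio follow from Theorem 2 and Theorem 1(ii). ∎
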